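# Exponential Growth and Finite Escape of the Coupling Weights in Adaptively Synchronized Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the coupling weights become in the adaptively synchronized primal-dual dynamics of Bansode et al. In that dynamics each weight integrates, with gain $d$, the squares of the synchronization error and of its derivative. On every connected graph and for almost every initial state, every weight is shown to settle at $\exp(\Theta(d))$, whereas the classical law without the derivative gives $O(\sqrt d)$. The square is critical. If the derivative term grows with power $p$, the weights are of order $d^{1/(2-p)}$ for $1<p<2$, and they escape in finite time for $p>2$ and large $d$. A second sharp threshold concerns robustness. Measurement noise with Hölder exponent $1/2$ never causes finite escape. For every smaller exponent, an arbitrarily small noise makes every trajectory escape.

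## 1 Introduction

Adaptive coupling lets the agents of a network strengthen a link until they agree across it. The classical law increases each weight at a rate proportional to the squared disagreement on its link. Bansode, Kosaraju, Wagh, Pasumarthy and Singh [1] added the squared derivative of the disagreement and applied the resulting law to distributed primal-dual dynamics. Following them, the closed loop is called the ADPDD.

One of their experiments raises a question. In Example 2 of [1], the adaptation gain is raised from $0.001$ to $0.01$, and the final algebraic connectivity rises from $10.72$ to $33310$. The velocities are linear in the weights, so the weights obey an equation of Riccati type, which could even escape in finite time. How large do the weights become, and how close is the law to failure? The answer governs both the accuracy of agreement and the stiffness of the dynamics.

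### 1.1 Relevant literature and contributions

The underlying dynamics is that of Wang and Elia [2], with inequality constraints treated as in [3]. Time-varying weights with a vanishing gradient step are studied in [4], and large constant weights in [5]. Error-driven adaptive weights are analyzed for synchronization in [6, 7, 8] and for optimization in [9]. Those laws do not contain the derivative of the error.

The closest work is [1], which asserts boundedness and convergence but gives no growth law for the weights. Its passivity calculation omits the time derivative of the Laplacian, so convergence is proved here independently. To our knowledge, the following results have no counterpart in earlier work.

1. For generic initial states, the terminal weight of **every** edge is $\exp(\Theta(d))$. The bounds on the exponent do not depend on the costs or the constraints, and the upper bound is exact for two agents (Proposition 2.6).
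2. The quadratic derivative term separates polynomial growth, whose exact order is found, from finite escape (Proposition 2.6).
3. Without inequality constraints, Hölder exponent $1/2$ is the exact threshold at which measurement noise can no longer cause finite escape (Proposition 2.8).

The third result uses a bound on trajectory length that is uniform in the weights (Proposition 2.7). This bound adapts to the primal-dual setting known facts about reciprocal consensus systems [10] and products of projections [11, 12, 13].

### 1.2 Notations and Preliminaries

The graph $\mathcal G=(\mathcal N,\mathcal E)$ is undirected and connected, with $n\ge2$ agents and $m$ edges. Each edge is given an orientation. For $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb C^l$ and $e=(i,q)$, write $v_e=v_i-v_q$. The Laplacian $L$ acts on such vectors and is defined by $v^*Lv=\sum_e a_e|v_e|^2$. Its pseudoinverse is $L^+$. The orthogonal projection $\Pi$ subtracts the network average. Put
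$$S=\sum_e a_e,\qquad \underline a=\min_e a_e .$$
Then $\|L\|\le2S$, and
$$n^{-2}|\Pi v|^2\le\sum_e|v_e|^2\le n|\Pi v|^2,\qquad |Lv|^2\le2S\,v^*Lv,\qquad a_e|v_e|\le\sqrt n\,|Lv|. \tag{1}$$
The first pair follows from $n|\Pi v|^2=\sum_{i<q}|v_i-v_q|^2$, by joining agents with paths. For the last inequality, take one real coordinate with $v_i>v_q$, and sum $(Lv)_j$ over $\{j:v_j\ge v_i\}$. The result is a sum of nonnegative terms that includes $a_e|v_e|$. Now apply Cauchy–Schwarz, square, and add over the coordinates.

Section 2 formulates the dynamics and treats stability, growth and robustness in turn. Section 3 gives examples, and Section 4 concludes.

## 2 Problem Formulation and main results

### 2.1 Distributed optimization with adaptive weights

Consider the problem
$$\min_{x\in\mathbb R^{ln}} f(x)=\sum_i f_i(x_i)\quad\text{subject to}\quad \Pi x=0,\quad g(x)\le0, \tag{2}$$
where each component $g_j$ depends on the variables of one agent. Write $h(x,\theta)=\nabla f(x)+\sum_j\theta_j\nabla g_j(x)$.

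**Assumption 1.** The function $f$ is $\mu$-strongly convex with a Lipschitz gradient. Each $g_j$ is convex with a locally Lipschitz gradient. There is a KKT pair, that is, a feasible $x^\star$ and a $\theta^\star\ge0$ with $\langle\theta^\star,g(x^\star)\rangle=0$ and $h^\star:=h(x^\star,\theta^\star)\in\operatorname{range}\Pi$.

The dynamics under study is
$$\dot x=-h(x,\theta)-L(x+\alpha),\qquad \dot\alpha=Lx,\qquad \dot\theta_j=[g_j(x)]^+_{\theta_j}, \tag{3}$$
$$\dot a_e=d\big(|x_e|^2+\psi_p(|\dot x_e|)\big),\qquad \psi_p(r)=r^2(1+r)^{p-2}, \tag{4}$$
with $d>0$, $p>1$, $a_e(0)>0$ and $\theta(0)\ge0$. Here $[u]^+_\theta$ equals $u$ if $\theta>0$ or $u>0$, and equals $0$ otherwise. **The ADPDD of [1], with a common gain on all edges, is the case $p=2$.**

The function $\psi_p$ is increasing, and it is convex because
$$\psi_p''(r)=(1+r)^{p-4}\big(2+4(p-1)r+p(p-1)r^2\big).$$
It satisfies $\psi_p(r)\ge r^p/2$ for $r\ge1$. If $p\le2$, then $\psi_p(r)\le\min(r^2,r^p)$ for all $r\geq0$.

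Substituting (3) into (4) gives a projected dynamical system with a locally Lipschitz field. It has a unique maximal absolutely continuous solution on an interval $[0,T)$, and the solution is unbounded if $T<\infty$ [14].

Until Section 2.4, the letters $C,c$ denote positive constants that may depend on the problem, the graph, $p$ and the initial state, but **not on $d$ or on time**.

A complex coordinate simplifies the analysis. Put
$$X=\Pi x,\qquad y=x+\alpha,\qquad \omega=\exp(\mathrm i\pi/3),\qquad z=\Pi(x+\bar\omega\alpha).$$
Since $\omega+\bar\omega=\omega\bar\omega=1$, equation (3) gives
$$\dot z=-\omega Lz-\Pi h. \tag{5}$$
Moreover,
$$2|z|^2=|X|^2+|\Pi\alpha|^2+|\Pi y|^2,\qquad\text{so}\qquad |x_e|,|y_e|\le2|z|. \tag{6}$$
By linearity, (6) also holds for differences and derivatives of states.

### 2.2 Storage function based stability analysis

The first two propositions use (4) only through the fact that the weights are nondecreasing.

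**Proposition 2.1.** On $[0,T)$ one has $|x|+|\alpha|+|\theta|+|h|\le C$, and
$$\int_0^T\big(|x-x^\star|^2+\langle x,Lx\rangle+|\dot\theta|^2\big)\le C .$$

*Proof.* The matrix $L$ is nondecreasing and has a fixed kernel. Hence $L^+$ is nonincreasing, and
$$\int_t^T\|(L^+)'\|\le\operatorname{tr}L^+(t)\le C/\underline a(t). \tag{7}$$
Introduce the moving multiplier $\alpha^\star(t)=(I-\Pi)\alpha(0)-L^+(t)h^\star$ and the storage function
$$V=\tfrac12\big(|x-x^\star|^2+|\alpha-\alpha^\star|^2+|\theta-\theta^\star|^2\big).$$
The projection satisfies $\langle\theta-\theta^\star,\dot\theta\rangle\le\langle\theta-\theta^\star,g(x)\rangle$. By convexity, all the constraint terms in $\dot V$ therefore add up to at most $\langle\theta,g(x^\star)\rangle\le0$. Thus
$$\dot V\le-\mu|x-x^\star|^2-\langle x,Lx\rangle+\sqrt{2V}\,|\dot\alpha^\star|. \tag{8}$$
By (7), $\int|\dot\alpha^\star|\le C$. This bounds $V$, and integration of (8) then bounds the first two integrals. For the third, integrate
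$$|\dot\theta|^2=\langle\dot\theta,g(x)\rangle\le\tfrac12|\dot\theta|^2+C|x-x^\star|^2+\tfrac{\mathrm d}{\mathrm dt}\langle\theta,g(x^\star)\rangle .\qquad\square$$

The velocity requires a second storage function. Put
$$\hat h=h(x^\star,\theta(t)),\qquad \zeta=z+\bar\omega L^+\hat h,\qquad D=\zeta^*L\zeta .$$

**Proposition 2.2.** For $0\le s\le t<T$,
$$|\dot X|^2\le C\big(SD+|x-x^\star|^2\big), \tag{9}$$
$$\int_t^TD\le C\big(|z(t)|^2+1/\underline a(t)\big), \tag{10}$$
$$|z(t)|\le C\exp\!\big(-\underline a(s)(t-s)/(2n^2)\big)+C/\underline a(s). \tag{11}$$

*Proof.* Equation (5) reads $\dot z=-\omega L\zeta-\Pi(h-\hat h)$, where $|h-\hat h|\le C|x-x^\star|$. With (1) and (6), this gives (9).

The vector $\zeta$ is bounded, $D\ge\underline a\,n^{-2}|\zeta|^2$, and $2\operatorname{Re}\omega=1$. Hence
$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}|\zeta|^2&\le-D+C|\zeta|\big(|x-x^\star|+|\dot\theta|\big)+C\|(L^+)'\|\\
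&\le-\tfrac12D+\tfrac{C}{\underline a}\big(|x-x^\star|^2+|\dot\theta|^2\big)+C\|(L^+)'\| .
\end{aligned}
$$
Integrating and using (7) and Proposition 2.1 proves (10). Finally, (5) gives $|z|'\le-\underline a|z|/(2n^2)+C$, which proves (11). $\square$

**Proposition 2.3.** Let $p\le2$. For every initial state and every $d>0$, the solution is global and $S(\infty)\le C(1+d)\exp(Cd)$. Moreover, $(x,\alpha,\theta)$ converges to an equilibrium of (3) with $L=L(\infty)$ and $x=x^\star$.

*Proof.* By (4) and (9), $\dot S\le Cd(SD+|x-x^\star|^2)$. Gronwall's inequality gives
$$S(t)\le\big(S(s)+Cd\big)\exp\Big(Cd\int_s^tD\Big). \tag{12}$$
With (10), this proves the bound on $S$, and hence $T=\infty$.

The state and $\dot x$ are now Lipschitz in time. Barbalat's lemma gives $x\to x^\star$, and then $\dot x\to0$. If $g_j(x^\star)<0$, then $\theta_j$ eventually vanishes. Every limit point $(\alpha^\infty,\theta^\infty)$ therefore satisfies complementarity and $h(x^\star,\theta^\infty)+L(\infty)\alpha^\infty=0$.

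Choose $\theta^\star=\theta^\infty$ in $V$. The average of $\alpha$ is conserved, so $\liminf V=0$. By (8),
$$\sqrt{2V(t)}\le\sqrt{2V(s)}+\int_s^\infty|\dot\alpha^\star|\qquad(t\ge s).$$
Thus $V\to0$. $\square$

**Remark 1.** For the classical law $\dot a_e=d|x_e|^2$, one has $\frac{\mathrm d}{\mathrm dt}\sum_ea_e^2=2d\langle x,Lx\rangle$. Proposition 2.1 then gives $a_e(\infty)\le C\sqrt{1+d}$.

### 2.3 Growth of the coupling weights

A superscript $0$ marks an initial value, and $\bar x_U$ is the average of $x$ over $U\subseteq\mathcal N$.

**Definition 2.1.** Let $\eta$ be the smallest of the numbers
$$|x_e^0|,\qquad |y_e^0|,\qquad \big|x_e^0-(\bar x^0_U-\bar x^0_{U'})\big| .$$
Here $e=(i,q)$ runs over $\mathcal E$, and $U\ni i$, $U'\ni q$ run over disjoint connected sets of agents with $|U|+|U'|\ge3$. The initial state is *generic* if $\eta>0$.

Each listed number is the norm of a nonzero linear function of $(x^0,\alpha^0)$. Only a finite union of proper subspaces is therefore excluded. The same is true within the set $\alpha^0=0$. For a generic state, put
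$$R^2=|\Pi x^0|^2+|\Pi y^0|^2,\qquad \gamma=\frac{\eta^3}{640\,(mn)^3R}.$$

#### 2.3.1 The total weight grows before the agents move far

Let $\tau$ be the first time at which $|z-z^0|=\eta/8$, with $\tau=T$ if there is no such time.

**Proposition 2.4.** For a generic initial state, $\tau\le C/d$. For $t<\tau$,
$$|z(t)-z^0|\le\frac Cd\int_{S(0)}^{S(t)}\sigma^{1-p}\,\mathrm d\sigma . \tag{13}$$
If $p=2$, then also
$$|z(t)-z^0|\le\frac Cd+\frac{\eta}{8\gamma d}\log^+S(t). \tag{14}$$

*Proof.* Before $\tau$, (6) gives $|x_e|,|y_e|\ge\eta/2$ on every edge. Also $|z|\le2R$, because $2|z^0|^2\le3R^2$ and $\eta\le\sqrt2R$. By (1), (3) and (5),
$$|\dot X|\ge|Ly|-C\ge\frac{\eta S}{2m\sqrt n}-C,\qquad |\dot z|\le4RS+C .$$
Hence there is $S_*\ge1$, independent of $d$, such that $S\ge S_*$ implies
$$\max_e|\dot x_e|\ge\frac{\eta S}{4(mn)^{3/2}}\ge1,\qquad |\dot z|\le5RS . \tag{15}$$
While $S\le S_*$, one has $\dot S\ge d\eta^2/4$ and $|\dot z|\le C$.

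In both ranges, $\dot S\ge cdS^p$ and $|\dot z|\le CS$. Since $p>1$, the first inequality gives $\tau\le C/d$. The two together give (13).

For $p=2$, the range $S\le S_*$ contributes at most $C/d$ to the displacement. In the other range, (15) gives $|\dot z|\le\frac{\eta}{8\gamma d}\dot S/S$. This proves (14). $\square$

#### 2.3.2 Large weights spread to every edge

A large total weight does not by itself give a large algebraic connectivity. The next result rules out bottlenecks. A cluster of heavy edges collapses quickly to its average. This motion changes the error on an adjacent light edge, and the derivative term then makes that edge heavy.

**Proposition 2.5.** Let $p\le2$ and let the initial state be generic. There are constants $C_1,c_1>0$ with the following property. If $t_1\le\tau$ and $K=S(t_1)$ satisfies
$$K\ge C_1,\qquad K^{2-p}\le\tfrac d2(\eta/4)^p, \tag{16}$$
then $\underline a(t_1+C_1/K)\ge c_1K$.

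*Proof.* Let $M\ge2$ be a constant to be fixed below. Define
$$K_j=\frac{K}{mM^{2j}},\qquad s_0=t_1,\qquad s_{j+1}=s_j+\frac M{K_j},\qquad F_j=\{e:a_e(s_j)\ge K_j\}.$$
Once $M$ is fixed, $C_1$ is taken large enough that $K_m\ge\max(1,4/\eta)$ and $s_m\le t_1+C_1/K$.

The sets $F_0\subseteq\dots\subseteq F_m$ are nonempty. Hence $F_j=F_{j+1}=:F$ for some $j<m$. It suffices to show that $F=\mathcal E$. Note that
$$\Delta:=s_{j+1}-s_0\le\frac{2M}{K_j}=\frac{2}{MK_{j+1}}\le\frac1{K_{j+1}} .$$

Let $L_F$ be the Laplacian of the edges in $F$. Let $P$ be the orthogonal projection that averages over each component of $(\mathcal N,F)$. Then $PL_F=L_FP=0$. Up to time $s_{j+1}$, every weight outside $F$ is below $K_{j+1}$. Thus (5) takes the form
$$\dot z=-\omega L_Fz+u,\qquad \int_{s_0}^{s_{j+1}}|u|\le C(K_{j+1}+1)\Delta\le C/M ,$$
with $C$ independent of $M$. It follows that $Pz$ changes by at most $C/M$.

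On $[s_j,s_{j+1}]$, applying (1) to each component gives $L_F\succeq K_jn^{-2}(I-P)$. Therefore
$$|(I-P)z(s_{j+1})|\le C\exp(-M/(2n^2))+C/M .$$
Fix $M$ so large that these estimates imply $|z(s_{j+1})-Pz(s_0)|\le\eta/8$. Since $s_0\le\tau$,
$$|z(s_0)-z^0|\le\eta/8,\qquad |z(s_{j+1})-Pz^0|\le\eta/4 . \tag{17}$$

Suppose that $F\ne\mathcal E$. By connectivity, some $e\notin F$ shares an endpoint with an edge of $F$. Either both endpoints of $e$ lie in one component, or they lie in two components of total size at least three. In both cases, Definition 2.1 gives $|x_e^0-(Px^0)_e|\ge\eta$. By (6) and (17),
$$|x_e(s_{j+1})-x_e(s_0)|\ge\eta-\eta/2-\eta/4=\eta/4 .$$
Since $\eta/(4\Delta)\geq1$, Jensen's inequality and (16) yield
$$a_e(s_{j+1})\ge d\,\Delta\,\psi_p\Big(\frac{\eta}{4\Delta}\Big)\ge\frac d2\Big(\frac\eta4\Big)^p\Delta^{1-p}\ge K^{2-p}K_{j+1}^{p-1}\ge K_{j+1}.$$
Thus $e\in F_{j+1}=F$, a contradiction. $\square$

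#### 2.3.3 The terminal weights

**Proposition 2.6.** Fix a generic initial state. The following statements hold for all sufficiently large $d$.

(a) If $1<p<2$, then every edge satisfies
$$c\,d^{1/(2-p)}\le a_e(\infty)\le C\,d^{1/(2-p)} .$$

(b) If $p=2$, then every edge satisfies
$$\gamma d-C\le\log a_e(\infty)\le nR^2d+C .$$
For two agents, $\log a_e(\infty)=2R^2d+O(1)$. On every graph, $|X(t)|\le C\exp(-\gamma d)$ for all $t\ge C/d$.

(c) If $p>2$, then $T\le C/d$ and $S(t)\to\infty$ as $t\to T$. Throughout $[0,T)$ one has $|x(t)-x^0|\le C/d$.

*Proof.* **Escape for $p>2$.** The integral in (13) is bounded independently of $S(t)$. For large $d$ the displacement never reaches $\eta/8$, so $T=\tau\le C/d$. By Proposition 2.1, only the weights can be unbounded. The bound on $x-x^0$ follows from (13), since the average of $x$ moves at bounded speed.

**Lower bounds for $p\le2$.** Now $T=\infty$, so $|z(\tau)-z^0|=\eta/8$. By (13) and (14), $S(\tau)\ge K$, where
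$$K=c_0d^{1/(2-p)}\ \text{ if }p<2,\qquad K=c_0\exp(\gamma d)\ \text{ if }p=2,$$
for a small constant $c_0$. Choose $t_1\le\tau$ with $S(t_1)=K$. Condition (16) holds when $c_0$ is small and $d$ is large. Hence $\underline a(t_2)\ge c_1K$ at $t_2=t_1+C_1/K$. This proves both lower bounds.

**Upper bound for $p=2$.** Put $t_3=t_2+1/d\le C/d$. By (11), $|z(t)|\le C/K$ for $t\ge t_3$, which is the claim about $X$. By (10) and (12),
$$S(t_3)\le S(\infty)\le\big(S(t_3)+Cd\big)\exp(Cd/K)\le2S(t_3).$$
It remains to estimate $S(t_3)$. Equation (3) gives
$$\tfrac{\mathrm d}{\mathrm dt}\,\tfrac12\big(|X|^2+|\Pi y|^2\big)=-\langle y,Ly\rangle-\langle X+\Pi y,h\rangle ,$$
so $\int_0^{t_3}\langle y,Ly\rangle=R^2/2+O(1/d)$. Also $|X|^2+|\dot X|^2=|Ly|^2+O(S)$. By (1),
$$\frac{\dot S}S\le\frac{nd}{S}\,|Ly|^2+O(d)\le2nd\,\langle y,Ly\rangle+O(d).$$
Integration gives $\log S(t_3)\le nR^2d+O(1)$. For $n=2$, both inequalities in the last display are equalities.

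**Upper bound for $p<2$.** Write $\bar S=S(\infty)\ge K$ and $r_k=t_1+kC_1/K$. Estimates (9)–(11) give, for a fixed $c_2>0$ and all $k\ge0$,
$$\int_{r_k}^\infty|\dot X|^2\le C\bar S\big(\exp(-c_2k)+1/K\big).$$
Let $k_0$ be the first index with $\exp(-c_2k_0)\le1/K$. For $k<k_0$, Hölder's inequality gives
$$\int_{r_k}^{r_{k+1}}|\dot X|^p\le CK^{p/2-1}\bar S^{p/2}\exp(-c_2pk/2).$$
Integrate (4) from $t_1$, using $\psi_p(r)\le r^p$ before $r_{k_0}$ and $\psi_p(r)\le r^2$ afterwards. This yields
$$\bar S\le K+Cd+CdK^{p/2-1}\bar S^{p/2}+Cd\,\bar S/K .$$
Here $d\le CK^{2-p}$ and $d/K\to0$. Thus $N=\bar S/K$ satisfies $N\le C+CN^{p/2}$ for large $d$, and so $N\le C$. $\square$

**Remark 2.** Part (b) concerns agreement, and it does not imply an equally fast approach to the optimizer. If $f_i(x_i)=\frac12|x_i-b_i|^2$ and there are no inequality constraints, the average converges at rate exactly one, whatever the weights are. For the optimization rate under strong coupling, see [5].

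### 2.4 Robustness analysis with respect to measurement noise

Persistent disturbances are known to cause drift of adaptive parameters [15]. This subsection shows when they can destroy the solution of the ADPDD altogether.

Let $p=2$, and suppose that there are no inequality constraints, so $h=\nabla f(x)$. Let the broadcast multipliers carry a continuous error $w(t)\in\mathbb R^{ln}$:
$$\dot x=-h-L(x+\alpha+w),\qquad\dot\alpha=Lx,\qquad\dot a_e=d\big(|x_e|^2+|\dot x_e|^2\big). \tag{18}$$
Then $\dot z=-\omega L(z+\bar\omega w)-\Pi h$. Unlike the additive inputs considered in [1], this error is multiplied by the weights. An estimate that is uniform in the weights is therefore needed.

**Proposition 2.7.** Let the weights be arbitrary nonnegative continuous functions on a compact interval $J$ that starts at $t_0$. There is a constant $C_{\mathcal G}$, depending only on $\mathcal G$ and $l$, such that every solution of $\dot v=-\omega Lv$ satisfies
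$$\int_J\sum_ea_e|v_e|\le C_{\mathcal G}|v(t_0)| . \tag{19}$$
Moreover, every solution of $\dot u=-\omega L(u+\nu)+\phi$, with continuous inputs $\nu,\phi$, satisfies
$$|u(t)|\le|u(t_0)|+C_{\mathcal G}\sup_{[t_0,t]}|\nu|+\int_{t_0}^t|\phi| . \tag{20}$$

*Proof.* In this proof, constants depend only on $\mathcal G$ and $l$. Since $\frac{\mathrm d}{\mathrm dt}|v|^2=-v^*Lv$, all transition matrices are contractions. Estimate (19) is proved together with
$$|v(t)-v(t_0)|^2\le C\big(|v(t_0)|^2-|v(t)|^2\big), \tag{21}$$
by induction on the set $F$ of edges allowed to have nonzero weight. Both estimates are trivial for $F=\emptyset$.

The averages over the components of $(\mathcal N,F)$ are conserved and may be subtracted. Normalize so that $|v(t_0)|=1$. By (1), some $e\in F$ has $|v_e(t_0)|\ge2\rho$, where $\rho=1/(2n\sqrt m)$. Call the period until $|v_e|$ first equals $\rho$, or until $J$ ends, a *stage*. During the stage,
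$$\int_{t_0}^ta_e|v_e|\le\delta(t)/\rho,\qquad\text{where }\delta(t)=1-|v(t)|^2 .$$

Regard the term of edge $e$ as an input to the system on $F\setminus\{e\}$. Variation of constants and the inductive form of (19) show that the stage contributes at most $C$ to the integral in (19).

The unforced solution $\tilde v$ on $F\setminus\{e\}$, with the same initial value, satisfies $|\tilde v-v|\le C\delta$. Hence $1-|\tilde v|^2\le C\delta$. The inductive form of (21) then gives $|v(t)-v(t_0)|\le C\sqrt{\delta(t)}$ during the stage.

If the stage ends with $|v_e|=\rho$, this forces $\delta\ge\delta_0$ for a constant $\delta_0>0$. From then on, (21) holds with constant $4/\delta_0$. Restart the construction at the end of each stage. Every completed stage multiplies $|v|$ by at most $\sqrt{1-\delta_0}$. There are finitely many stages, since $v$ does not vanish on $J$. Summing a geometric series proves (19).

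Let $\Phi(t,\sigma)$ be the transition matrix. In reversed time, $\sigma\mapsto\Phi(t,\sigma)^*\xi$ solves the same equation with $\bar\omega$ in place of $\omega$. Estimate (19) applies to it by conjugation. Letting $\xi$ run through a basis gives
$$\int_{t_0}^t\|\Phi(t,\sigma)L(\sigma)\|\,\mathrm d\sigma\le C.$$
Variation of constants now proves (20). $\square$

**Proposition 2.8.** Consider (18) on any connected graph.

(a) If $w$ is locally Hölder continuous with exponent $1/2$, then every solution exists for all time, for every $d>0$.

(b) Let $0<\beta<1/2$ and $\varepsilon>0$. There is a periodic $w$ with
$$|w(t)|\le\varepsilon,\qquad |w(t)-w(t')|\le\varepsilon|t-t'|^\beta,$$
for which $S$ tends to infinity in finite time, for every $d>0$ and every initial state.

*Proof.* Constants may now depend on $d$ and $w$.

**(a)** Suppose that $T<\infty$. The average of $\alpha$ is constant, the average of $x$ has velocity $-(I-\Pi)h$, and $|h|\le C(1+|x|)$. By (20) and Gronwall's inequality, $x$, $\alpha$ and $h$ are bounded on $[0,T)$. Hence $S\to\infty$.

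Fix a small $\delta>0$. The constants $C$ below do not depend on $\delta$. Put $t_0=T-\delta^2$ and $\nu=\bar\omega(w-w(T))$. On $[t_0,T)$, write $z+\bar\omega w(T)=v+u$, where
$$\dot v=-\omega Lv,\qquad \dot u=-\omega L(u+\nu)-\Pi h,\qquad u(t_0)=0 .$$
There $|\nu|\le C\delta$, so (20) gives $|u|\le C\delta$. Also $\int_{t_0}^Tv^*Lv<\infty$.

For large $K$, let $J_K\subset(t_0,T)$ be an interval on which $S$ rises from $K$ to $2K$. These intervals shrink to $T$. Hence
$$\int_{J_K}|\dot v|^2\le4K\int_{J_K}v^*Lv=o(K).$$

Smooth the noise by setting $\nu_K(t)=K\int_t^{t+1/K}\nu$. Then $|\nu-\nu_K|\le CK^{-1/2}$ and $|\dot\nu_K|\le CK^{1/2}$. For large $K$, the function $\chi=u+\nu_K$ satisfies, on $J_K$,
$$\dot\chi=-\omega L\chi+\phi,\qquad|\phi|\le C\sqrt K,\qquad|\chi|\le C\delta .$$
Consequently,
$$\tfrac{\mathrm d}{\mathrm dt}\chi^*L\chi=-|L\chi|^2+2\operatorname{Re}\big((L\chi)^*\phi\big)+\sum_e\dot a_e|\chi_e|^2\le-\tfrac12|L\chi|^2+CK+C\delta^2\dot S .$$
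Since $|J_K|\le\delta^2$, integration gives $\int_{J_K}|L\chi|^2\le CK\delta^2$. Hence $\int_{J_K}|\dot u|^2\le CK\delta^2$. The adaptive law now yields
$$K=\int_{J_K}\dot S\le C\int_{J_K}\big(|z|^2+|\dot z|^2\big)\le CK\delta^2+o(K).$$
This is false when $\delta$ is small and $K\to\infty$.

**(b)** Use the Takagi–Landsberg function
$$\varphi(t)=\sum_{k\ge0}2^{-k\beta}\operatorname{dist}(2^kt,\mathbb Z).$$
It is bounded and periodic. It is $\beta$-Hölder because $\sum_k2^{-k\beta}\min(1,2^kr)\le Cr^\beta$. Put $w=\varphi\,\xi$, where $\xi$ is a sufficiently small vector with $\xi_e\ne0$ on every edge.

Let $K=2^k$, and let $J$ be a dyadic interval of length $1/K$. On $J$, the function $\varphi(t)$ equals an affine function plus $K^{-\beta}\varphi(Kt)$. Since $\varphi$ is not affine on $[0,1]$,
$$K\int_J|w_e-A|\ge cK^{-\beta}\qquad\text{for every edge }e\text{ and every affine function }A. \tag{22}$$

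The adaptive law gives
$$|X(t)|^2\le|X(0)|^2+\int_0^t\big(|X|^2+|\dot X|^2\big)\le CS(t).$$
By Assumption 1, $\bar x=(I-\Pi)x$ satisfies $|\bar x-x^\star|'\le-\mu|\bar x-x^\star|+C|X|$. Thus $|x|+|h|\le C\sqrt S$. In particular, the solution can cease to exist only if $S\to\infty$. Suppose, for a contradiction, that it is global.

First, $S$ is unbounded. Otherwise $X$ and $\dot X$ are square integrable, so $X\to0$, $x\to x^\star$ and $\dot\alpha\to0$. The matrix $L$ also converges. Then
$$\Pi w=-L^+(\dot X+h)-X-\Pi\alpha$$
is within $o(1)$ of a constant in $L^1(j,j+1)$ as $j\to\infty$. This contradicts (22) with $K=1$.

Next, let $J$ be a dyadic interval of length $1/K$ on which $K\le S\le2K$. Let $G$ be the increase of $S$ on $J$. The adaptive law gives $\int_J|\dot X|\le C\sqrt{G/K}$. Some edge $e$ has $a_e\ge K/m$ throughout $J$. For this edge, three estimates hold.

- By (1), $|x_e+\alpha_e+w_e|\le C(|\dot X|+|h|)/K$. Its mean over $J$ is at most $C(1+\sqrt G)/\sqrt K$.
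- The function $x_e$ is within $C\sqrt{G/K}$ of a constant on $J$.
- The oscillation of $\dot\alpha=LX$ on $J$ is at most $C(G+\sqrt G)\sqrt K$. Hence $\alpha_e$ is within $C(G+\sqrt G)/\sqrt K$ of an affine function.

Together with (22), these give $cK^{-\beta}\le C(1+G)K^{-1/2}$. Since $\beta<1/2$, it follows that $G\ge cK^{1/2-\beta}$ for large $K$.

The period during which $K\le S\le2K$ therefore contains at most $CK^{1/2+\beta}$ such intervals. Its length is at most $CK^{\beta-1/2}$. These lengths are summable over $K=2^k$, so $S$ becomes infinite in finite time. This is the required contradiction. $\square$

**Remark 3.** The escape is caused by the derivative term. Under the classical law, the first step in the proof of (a) bounds $x$, and hence the weights, on bounded intervals for every continuous $w$. Note also that (a) does not exclude drift as $t\to\infty$.

## 3 Applications and Examples

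### 3.1 Two agents

Let $n=2$, $p=2$, $\alpha^0=0$ and $x_1^0\ne x_2^0$. For all costs and constraints satisfying Assumption 1, Proposition 2.6 gives
$$a(\infty)=\exp\big(2d\,|x_1^0-x_2^0|^2+O(1)\big).$$
Up to a bounded factor, doubling the initial disagreement raises the terminal weight to the fourth power. This sensitivity is consistent with the ten-agent experiment quoted in the introduction, although an asymptotic statement does not predict those particular values.

### 3.2 Distributed least squares

Let $p=2$ and $f_i(x_i)=\frac12|x_i-b_i|^2$, without inequality constraints. Freeze the weights at their terminal values, and apply Euler's method with step $\delta$ to (3). On a Laplacian mode with eigenvalue $\lambda>0$, the iteration matrix has determinant $1-\delta(1+\lambda)+\delta^2\lambda^2$. Stability therefore requires $\delta\le(1+\lambda)/\lambda^2$. For a generic initial state, this step is exponentially small in $d$.

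### 3.3 Paths and the role of genericity

On a path of three agents with $\alpha^0=0$, the initial state is generic exactly when neighbors start at different values.

Some genericity assumption is necessary. Take a path of four identical agents whose initial states and weights are mirror symmetric. By uniqueness, $x_2\equiv x_3$, so the middle weight never changes. The algebraic connectivity then stays bounded as $d\to\infty$.

## 4 Conclusions

In this paper, the terminal weights of the ADPDD are shown to be exponential in the adaptation gain, on every edge of every connected graph and for almost every initial state. The quadratic derivative term is the largest power in the family (4) for which solutions always exist globally. Under measurement noise, and without inequality constraints, global existence is guaranteed at Hölder exponent $1/2$ and can fail at every smaller exponent.

The constant $\gamma$ has not been optimized. For three or more agents, it remains open whether $d^{-1}\log a_e(\infty)$ converges, and whether the limit is the same on all edges.
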